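\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{An Exact Convergence Criterion for\\ Risk-sensitive Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive Q-learning passes the temporal difference (TD) error through a utility function $u$. \citet{shen2014} proved that it converges if all difference quotients of $u$ lie between two positive constants. We determine exactly which continuous or nondecreasing functions $u$ make the algorithm converge on every finite Markov decision process under all Robbins--Monro learning rates. Three conditions are necessary and sufficient: $u$ is nondecreasing and crosses the acceptance level at a single point, it is strictly increasing on at least one side of that point, and $\int_1^\infty x\,U(x)^{-2}\,dx=\infty$, where $U(x)=\sup_{|y|\le x}|u(y)|$. The criterion extends to $p$-summable learning rates for every $p>1$, and to unbounded rewards. For learning rates $1/N$, where $N$ counts visits, the critical growth of $u$ is $x\log x$. It follows that the power utilities of prospect theory need neither smoothing nor truncation, whereas exponential utilities and powers above one can make the algorithm diverge on a deterministic problem with two states.
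\end{abstract}

\section{Introduction}
An agent that reacts nonlinearly to its prediction errors learns values that depend on risk as well as on expected reward. \citet{mihatsch2002} built a reinforcement learning (RL) algorithm on this idea, using a piecewise linear function of the TD error. \citet{shen2014} allowed a general utility function and identified the limit as the optimal value of a Markov decision process (MDP) under a nested \emph{utility-based shortfall}. Their convergence result (Theorem 3.2 there) requires the slope of the utility function to be bounded above and away from zero. The functions of most interest violate both bounds. The power utilities of prospect theory \citep{tversky1992} have infinite slope at the reference point and vanishing slope at infinity, and exponential utilities are flat at one end and steep at the other. Shen et al.\ therefore modify such functions near zero and outside a range computed from a bound on the rewards.

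Later work has treated further classes of utilities. \citet{ratliff2017} consider continuously differentiable utilities and bounded rewards. They use a contraction on a ball whose radius is tied to the smallest slope, and they smooth the power utility. Contraction arguments also underlie the results of \citet{hau2024} for a softened quantile loss and of \citet{luo2026} for expectiles. For the exponential utility, \citet{su2025} use monotonicity in a total-reward problem with bounded TD errors, and \citet{thoppe2026} design different algorithms for the discounted problem. \citet{rowland2024} analyze quantile TD learning, whose update is a step function, through differential inclusions. In economics, \citet{beggs2022} connects learning rules of this type to recursive preferences. In general stochastic approximation, \citet{blum1954} already dispensed with continuity for scalar problems of linear growth. More recently, \citet{nguyen2026} matched $p$th moments of the noise with nonincreasing $p$-summable learning rates, for Lipschitz operators with a quadratic Lyapunov drift. To our knowledge, no necessary and sufficient condition on the utility function has been given.

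We give such a condition for the unmodified algorithm. It involves no bound on slopes, no smoothness and no assumption that the iterates stay bounded. The main observation is that the iterates can pass a high level only by a single jump comparable to that level. Adding up the learning rates that these jumps require gives an integral test, in the spirit of Osgood's test for blow-up of differential equations, and a two-state construction shows that the test is exact. Convergence of bounded iterates is proved by combining the shrinking-box scheme of \citet{tsitsiklis1994} with a comparison to a reflected random walk.

Section \ref{sec:util} introduces the three conditions and illustrates them. Section \ref{sec:rl} states the convergence criterion and its counterpart for learning rates based on visit counts. Section \ref{sec:human} applies the results to the utilities used in models of human behavior. All proofs are in Appendix \ref{sec:proofs}.

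\section{Utility Functions and Shortfalls}\label{sec:util}
Let $u:\R\to\R$ be continuous or nondecreasing. The acceptance level $x_0$ of \citet{shen2014} enters only through $u-x_0$, so we take it to be $0$. Put
\[
 U(x):=\sup_{|y|\le x}|u(y)|,\qquad x\ge0 .
\]
For $p\in(1,\infty)$ we consider the following conditions.
\begin{itemize}
 \item[I] (monotonicity) $u$ is nondecreasing, and there is a point $y_0$ such that $u<0$ on $(-\infty,y_0)$ and $u>0$ on $(y_0,\infty)$.
 \item[II] (one-sided strictness) $u$ is strictly increasing on at least one of $(-\infty,y_0)$ and $(y_0,\infty)$.
 \item[III$_p$] (growth) $\displaystyle\int_1^\infty \frac{x^{p-1}}{U(x)^p}\,dx=\infty$.
\end{itemize}

\subsection{Utility-based Shortfall}
The shortfall of a random variable $X$ is
\[
 \rho(X):=\sup\{m\in\R \mid \E\,u(X-m)\ge0\}.
\]
Under Condition I it is monotone in $X$, and $\rho(X+y)=\rho(X)+y$ for constants $y$. If $u$ has jumps, the equation $\E\,u(X-m)=0$ may have no solution. We need only the following variant of a standard fact \citep[cf.][Proposition 4.104]{follmer2004}.

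\begin{proposition}\label{prop:sign}
Suppose Condition I holds and $\E|u(X-m)|<\infty$ for all $m$. Then $\rho(X)$ is finite. If Condition II also holds, then $\E\,u(X-m)$ is positive for $m<\rho(X)$ and negative for $m>\rho(X)$.
\end{proposition}

\subsection{Examples}
\begin{itemize}
 \item[(a)] A function whose difference quotients lie between two positive constants satisfies all three conditions for every $p$. So do the bounded function $\tanh x$, the discontinuous function $x+\operatorname{sign}x$, and $\min(x,1)$, which is constant on a half-line.
 \item[(b)] For $k_\pm,l_\pm>0$, the power utility
 \begin{equation}\label{eq:power}
  u(x)=\begin{cases}k_+x^{l_+},&x\ge0,\\-k_-(-x)^{l_-},&x<0,\end{cases}
 \end{equation}
 satisfies I and II. It satisfies III$_p$ if and only if $\max(l_+,l_-)\le1$.
 \item[(c)] For $\kappa\ge0$, the function $u(x)=x\log^\kappa(e+|x|)$ satisfies I and II. It satisfies III$_p$ if and only if $\kappa\le1/p$.
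 \item[(d)] The exponential utility $(e^{\lambda x}-1)/\lambda$, $\lambda\ne0$, violates only III$_p$. The function $\max(-1,\min(x,1))$ violates only II.
\end{itemize}

\section{Convergence of Risk-sensitive Q-learning}\label{sec:rl}
An MDP has a finite state space $\mathbf S$, finite nonempty action sets $\mathbf A(s)$ and a discount factor $\gamma\in[0,1)$. Let $\mathbf K$ be the set of state-action pairs. Each $i\in\mathbf K$ has a law $\PP_i$ for the reward and the successor state $(R,S')$. We write $\E_i$ and $\rho_i$ for expectation and shortfall under $\PP_i$. Rewards may be unbounded, subject to a tail condition.

\begin{assumption}\label{ass:tail}
There is a $c>1$ such that $\sup_{y>0}y^p\,\PP_i(|u(cR)|>y)<\infty$ for all $i\in\mathbf K$.
\end{assumption}

\noindent This holds if $\E_i|u(cR)|^p<\infty$, and in particular if the rewards or $u$ are bounded. Under Condition I and Assumption \ref{ass:tail}, the risk-sensitive Bellman equation
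\begin{equation}\label{eq:bellman}
 Q^*(i)=\rho_i\Big(R+\gamma\max_aQ^*(S',a)\Big),\qquad i\in\mathbf K,
\end{equation}
has a unique solution (see Appendix \ref{sec:proofs}). In the setting of \citet{shen2014} it is their optimal Q-function.

A \textbf{run} of the algorithm starts from some $Q_0\in\R^{\mathbf K}$ and is adapted to a filtration $(\mathcal F_t)$. At time $t$, an $\mathcal F_t$-measurable pair $i_t=(s_t,a_t)$ and learning rate $\alpha_t\ge0$ are chosen. The observation $(r_t,s'_t)$ is $\mathcal F_{t+1}$-measurable and has law $\PP_{i_t}$ given $\mathcal F_t$. With $\alpha_t(i):=\alpha_t\mathbf 1\{i_t=i\}$, the update is
\begin{equation}\label{eq:ql}
 Q_{t+1}(i)=Q_t(i)+\alpha_t(i)\,u(\delta_t),\qquad
 \delta_t:=r_t+\gamma\max_aQ_t(s'_t,a)-Q_t(i_t).
\end{equation}
The run is \textbf{online} if $s_{t+1}=s'_t$ for all $t$. It is \textbf{$p$-admissible} if, almost surely,
\begin{equation}\label{eq:rates}
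 \sum_t\alpha_t(i)=\infty\quad\text{for all }i\in\mathbf K,\qquad\text{and}\qquad\sum_t\alpha_t^p<\infty .
\end{equation}
For $p=2$ these are the Robbins--Monro conditions used by Shen et al. Nothing is assumed about the relative frequencies of the pairs. Our main result is the following (for the proof see Appendices \ref{sec:suff} and \ref{sec:nec}).

\begin{theorem}\label{th:main}
Let $p\in(1,\infty)$ and let $u$ be continuous or nondecreasing. The following are equivalent.
\begin{itemize}
 \item[(i)] Conditions I, II and III$_p$ hold.
 \item[(ii)] For every MDP with finitely many reward values there is a deterministic vector $\bar Q$ such that $Q_t\to\bar Q$ almost surely in every $p$-admissible online run with $\alpha_t\le1$.
\end{itemize}
If (i) holds, then $Q_t\to Q^*$ almost surely in every $p$-admissible run on every MDP satisfying Assumption \ref{ass:tail}.

If I holds and III$_p$ fails, then for each $\gamma\in(0,1)$ there is a deterministic MDP with two states and one action, and a deterministic $p$-admissible online run with $Q_0=0$ and $\alpha_t\le1$, such that $\norm{Q_t}\to\infty$.
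\end{theorem}

All counterexamples in the proof lie in the model class of Shen et al., in which the reward and the successor are independent given the pair. For $p=2$, Conditions I--III$_2$ are therefore the weakest hypotheses on a continuous or nondecreasing $u$ under which their theorem holds.

The growth condition serves only to keep the iterates bounded. As is familiar in stochastic approximation \citep[e.g.][]{kamal2010}, boundedness can also be enforced by shortening large steps. Let $[x]_b:=\max(-b,\min(x,b))$ and consider
\begin{equation}\label{eq:clip}
 Q_{t+1}(i)=Q_t(i)+\big[\alpha_t(i)\,u(\delta_t)\big]_b .
\end{equation}

\begin{theorem}\label{th:bounded}
Suppose Conditions I and II and Assumption \ref{ass:tail} hold, and the run is $p$-admissible. Then the iterates \eqref{eq:ql} converge to $Q^*$ almost surely on the event $\{\sup_t\norm{Q_t}<\infty\}$. For every $b\in(0,\infty)$, the iterates \eqref{eq:clip} converge to $Q^*$ almost surely.
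\end{theorem}

The choice of $b$ needs no knowledge of the rewards. The tail condition is close to necessary, as the next statement shows (see Appendix \ref{sec:nec}).

\begin{proposition}\label{prop:tail}
Suppose Condition I holds and $\sup_{y>0}y^p\,\PP(|u(cR)|>y)=\infty$ for some $c\in(0,1)$. On the MDP with one state, one action and reward $R$, there are deterministic $p$-admissible learning rates under which the iterates \eqref{eq:ql} almost surely have no finite limit.
\end{proposition}

Theorem \ref{th:main} concerns all admissible learning rates at once. In practice one often takes $\alpha_t=N_t^{-\omega}$, where $\omega\in(0,1]$ and $N_t:=\#\{n\le t\mid i_n=i_t\}$. Actions are commonly drawn from the softmax policy, with probabilities proportional to $e^{\beta Q_t(s_t,a)}$ for a fixed $\beta\in[0,\infty)$. Algorithm 1 of Shen et al.\ has $\omega=1$. These rates tolerate slightly faster growth (see Appendix \ref{sec:count}). We call an MDP \emph{communicating} if each state can be reached from each other state with positive probability under some sequence of actions.

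\begin{theorem}\label{th:count}
Suppose Condition I holds, and consider \eqref{eq:ql} with $\alpha_t=N_t^{-\omega}$.
\begin{itemize}
 \item[(i)] Let Condition II hold, let Assumption \ref{ass:tail} hold for some $p>1/\omega$, and let $U(x)=o(x\log^\omega x)$ as $x\to\infty$. If almost surely every pair is visited infinitely often, then $Q_t\to Q^*$ almost surely. The condition on visits holds for online runs with the softmax policy on a communicating MDP.
 \item[(ii)] Let $\gamma\in(0,1)$. If $\liminf_{x\to+\infty}u(x)/(x\log^\omega x)>0$, then some deterministic MDP has an online run from $Q_0=0$ that visits every pair infinitely often and satisfies $\norm{Q_t}\to\infty$. If $|u(x)|/(|x|\log^\omega|x|)\to\infty$ as $x\to+\infty$ or as $x\to-\infty$, the same conclusion holds with two states and one action.
\end{itemize}
\end{theorem}

For $u(x)=x\log^\kappa(e+|x|)$, convergence on all MDPs with bounded rewards thus holds under all Robbins--Monro rates exactly when $\kappa\le1/2$, and under the rates $1/N_t$ exactly when $\kappa<1$.

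\section{Consequences for Models of Human Decision Making}\label{sec:human}
\subsection{Power Utilities}
\citet{shen2014} fitted the family \eqref{eq:power} to choices in an investment task and found exponents below one for most subjects. Within this family, their convergence theorem covers only $l_+=l_-=1$. Since $|u(cx)|$ and $|u(x)|$ agree up to constant factors here, the results of Section \ref{sec:rl} settle the whole family.

\begin{corollary}
Let $u$ be given by Eq.~\eqref{eq:power}.
\begin{itemize}
 \item[(i)] If $l_+,l_-\le1$, then $Q_t\to Q^*$ almost surely in every $p$-admissible run, provided that for all $i$, as $x\to\infty$,
 \[
  \PP_i(R>x)=O(x^{-pl_+})\quad\text{and}\quad\PP_i(R<-x)=O(x^{-pl_-}).
 \]
 For every reward law that violates these bounds, convergence fails in some $p$-admissible run on a one-state MDP.
 \item[(ii)] If $l_+>1$ or $l_->1$, then the algorithm with $Q_0=0$ and rates $1/N_t$ diverges on a deterministic MDP with two states and one action.
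\end{itemize}
\end{corollary}

\subsection{Discussion}
In the range of exponents typical of prospect theory, the learning rule converges to the shortfall values of the power utility itself. The approximations near zero proposed by \citet{shen2014} and \citet{ratliff2017}, which in general change the limit, are not needed for convergence.

For exponents above one and for exponential utilities, some safeguard is needed, such as the truncation of Shen et al.\ or Eq.~\eqref{eq:clip}. A contraction of the mean update on a ball is not enough. For example, $u(x)=x+x^3$ meets the hypotheses of Theorem 3 in the arXiv version of \citet{ratliff2017} on every MDP with bounded rewards, yet Theorem \ref{th:count}(ii) gives a divergent run. That result must therefore be read as assuming that the iterates remain in the ball.

\section{Summary}
We characterized the continuous or nondecreasing utility functions for which risk-sensitive Q-learning converges on all finite MDPs. Monotonicity and one-sided strictness make the limit independent of the run, and an integral test decides whether the iterates stay bounded. Necessity is meant in the worst case: a function that violates a condition may still work on a particular MDP.

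Some questions remain. (a) For the fixed schedule $N_t^{-\omega}$, Theorem \ref{th:count} locates the critical growth but does not cover every function that meets or oscillates around it. (b) Our results give no rate of convergence, which would require quantitative information on the sign change in Proposition \ref{prop:sign}. (c) The proofs use discounting and a tabular representation, and do not apply as they stand to average rewards or function approximation.

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:sign}]
The function $\varphi(m):=\E\,u(X-m)$ is nonincreasing. By monotone convergence it tends to $\sup u>0$ as $m\to-\infty$ and to $\inf u<0$ as $m\to\infty$. Hence $\rho(X)$ is finite, $\varphi<0$ to its right, and $\varphi\ge0$ to its left.

Suppose that $\varphi(m)=0$ for some $m<\rho(X)$, and take $m'\in(m,\rho(X))$. Then $\varphi(m')=0$, so $u$ is almost surely constant on $[X-m',X-m]$. If $u$ is strictly increasing on $(y_0,\infty)$, this forces $X-m'<X-m\le y_0$ almost surely, and so $\varphi(m')<0$. If $u$ is strictly increasing on $(-\infty,y_0)$, it forces $X-m>y_0$, and so $\varphi(m)>0$. Both are contradictions.
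\end{proof}

\paragraph{Normalization.} Under Condition I we may assume $y_0=0$. Indeed, replacing $u$ by $u(\cdot+y_0)$ and $R$ by $R-y_0$ changes neither the iterates nor Eq.~\eqref{eq:bellman}. For large $x$ the new $U(x)$ lies between the old $U(x-|y_0|)$ and $U(x+|y_0|)$, so the growth conditions are unchanged. Assumption \ref{ass:tail} persists with any $c'\in(1,c)$, because $c'(R-y_0)+y_0$ lies between $y_0$ and $cR$ when $|R|$ is large. In particular we may take $c\le2$.

With this normalization, for all real $r$ and $z$,
\begin{equation}\label{eq:split}
 |u(r+z)|\le\max\Big\{|u(cr)|,\ U\Big(\frac{c|z|}{c-1}\Big)\Big\}.
\end{equation}
If $|z|<(c-1)|r|$, this holds because $r+z$ lies strictly between $0$ and $cr$. Otherwise it holds because $|r+z|\le c|z|/(c-1)$.

By \eqref{eq:split} and Assumption \ref{ass:tail}, for each $f:\mathbf S\to\R$ the variable $\xi=u(R+f(S'))$ satisfies
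\begin{equation}\label{eq:weak}
 \PP_i(|\xi|>y)\le By^{-p}\qquad\text{for all }y>0
\end{equation}
with some finite $B$. In particular it is integrable, and the right side of \eqref{eq:bellman} is finite for every vector in place of $Q^*$. Monotonicity and translation invariance of $\rho_i$ make it a $\gamma$-contraction in the sup-norm. Hence $Q^*$ exists and is unique.

\subsection{A Random Walk with Negative Drift}
We use two classical results. L\'evy's Borel--Cantelli lemma says that, up to a null set, events $E_t\in\mathcal F_{t+1}$ occur infinitely often exactly when $\sum_t\PP(E_t|\mathcal F_t)=\infty$. The second result is the following.

\begin{proposition}[\citealp{robbins1971}]\label{prop:rs}
Let $X_t,A_t,B_t,C_t$ be nonnegative and adapted, with $\E[X_{t+1}|\mathcal F_t]\le(1+A_t)X_t+B_t-C_t$. Almost surely on $\{\sum_t(A_t+B_t)<\infty\}$, the sequence $X_t$ has a finite limit and $\sum_tC_t<\infty$.
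\end{proposition}

\begin{lemma}\label{lm:walk}
Suppose that $\sum_t\alpha_t^p<\infty$ almost surely. Fix $i\in\mathbf K$, $b\in(0,\infty]$ and a Borel function $\xi$ of $(R,S')$ satisfying \eqref{eq:weak}. Put
\[
 h_t:=[\alpha_t(i)\,\xi(r_t,s'_t)]_b,\qquad Z_m:=\max_{0\le n\le m}\sum_{n\le t<m}h_t .
\]
Then the following hold almost surely.
\begin{itemize}
 \item[(a)] $h_t\to0$.
 \item[(b)] If $\E_i\xi<0$, then $\sup_mZ_m<\infty$.
 \item[(c)] If $\E_i\xi<0$ and $\sum_t\alpha_t(i)=\infty$, then $Z_m\to0$ and $\sum_{t<m}h_t\to-\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\theta_t:=\alpha_t(i)$. For $y>0$,
\begin{equation}\label{eq:condtail}
 \PP\big(\theta_t|\xi(r_t,s_t')|>y\,\big|\,\mathcal F_t\big)\le B\theta_t^py^{-p}.
\end{equation}
L\'evy's lemma gives (a). It also shows that changing $b$ alters only finitely many $h_t$. Such a change affects neither the conclusion of (b) nor the joint conclusion of (c), so we take $b=1$.

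Let $\mu:=-\E_i\xi>0$ and $\nu:=\E_i|\xi|$. Then $\E[|h_t|\mid\mathcal F_t]\le\nu\theta_t$. Integrating \eqref{eq:condtail} over $y>1$, and against $(p+1)y^p$ over $0<y<1$, gives
\[
 \E[h_t|\mathcal F_t]\le-\mu\theta_t+\frac{B\theta_t^p}{p-1},\qquad
 \E\big[|h_t|^{p+1}\big|\mathcal F_t\big]\le(p+1)B\theta_t^p .
\]
There is a constant $C_1$ such that, for all $y\ge0$ and $h\in\R$,
\[
 \big((y+h)^+\big)^{p+1}\le y^{p+1}+(p+1)y^p\Big(h+\frac{\mu}{2\nu}|h|\Big)+C_1|h|^{p+1}.
\]
The case $y=0$ is clear, and by homogeneity it remains to take $y=1$. There the inequality holds for small $|h|$ by differentiability, and for all other $h$ once $C_1$ is large.

Fix an integer $k\ge0$ and define the reflected walk $Y_0=k$, $Y_{t+1}=(Y_t+h_t)^+$ \citep{lindley1952}. The preceding bounds and $y^p\le1+y^{p+1}$ yield, for a constant $C_2$,
\[
 \E[Y_{t+1}^{p+1}|\mathcal F_t]\le(1+C_2\theta_t^p)Y_t^{p+1}+C_2\theta_t^p-\tfrac12(p+1)\mu\,\theta_tY_t^p .
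\]
By Proposition \ref{prop:rs}, $Y_t$ has a finite limit and $\sum_t\theta_tY_t^p<\infty$. The limit is therefore $0$ when $\sum_t\theta_t=\infty$. By induction, $Y_m\ge Z_m$ and $Y_m\ge k+\sum_{t<m}h_t$. Since $k$ is arbitrary, (b) and (c) follow.
\end{proof}

\subsection{Proofs of Boundedness and Convergence}\label{sec:suff}
In this subsection Condition I and Assumption \ref{ass:tail} hold, and $\sum_t\alpha_t^p<\infty$ almost surely. We treat \eqref{eq:ql} as the case $b=\infty$ of \eqref{eq:clip}. Put
\[
 \Delta_t:=\norm{Q_{t+1}-Q_t},\qquad\eta:=\frac{1-\gamma}4,\qquad C:=\frac{2c}{c-1}.
\]
Since $|\delta_t-r_t|\le2\norm{Q_t}$, Eq.~\eqref{eq:split} and Lemma \ref{lm:walk}(a) give
\begin{equation}\label{eq:jump}
 \Delta_t\le\max\{w_t,\ \alpha_tU(C\norm{Q_t})\},\qquad\text{where }w_t:=\alpha_t|u(cr_t)|\to0\text{ a.s.}
\end{equation}
The next lemma says that passing a high level requires one large jump. It does not use the first condition in \eqref{eq:rates}.

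\begin{lemma}\label{lm:cross}
Almost surely there is a finite $L_0\ge1$ such that every $L$ with $L_0\le L<\sup_t\norm{Q_t}$ belongs to one of the intervals
\[
 J_t:=\{L\ge L_0\mid\eta L\le\Delta_t\le\alpha_tU(CL)\},\qquad t=0,1,\dots
\]
\end{lemma}

\begin{proof}
By monotone convergence, choose $k>0$ with $\E_iu(R-k)<0<\E_iu(R+k)$ for all $i$. Apply Lemma \ref{lm:walk}(b) to $u(R-k)$ and to $-u(R+k)$. It gives an almost surely finite $W\ge0$ such that, for all $i$ and $n\le m$,
\[
 \sum_{n\le t<m}[\alpha_t(i)u(r_t-k)]_b\le W,\qquad\sum_{n\le t<m}[\alpha_t(i)u(r_t+k)]_b\ge-W .
\]
Choose $L_0\ge1$ with $\eta L_0>\max\{\norm{Q_0},k,W,\sup_tw_t\}$.

Let $L_0\le L<\sup_t\norm{Q_t}$, and let $\tau$ be the first time with $\norm{Q_\tau}>L$. Suppose that $Q_\tau(i)>L$. Let $\sigma$ be the last time before $\tau$ with $Q_\sigma(i)\le(1-2\eta)L$; time $0$ has this property. If $\sigma<t<\tau$ and $i_t=i$, then
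\[
 \delta_t\le r_t+\gamma L-(1-2\eta)L=r_t-2\eta L\le r_t-k .
\]
As $u$ is nondecreasing, it follows that
\[
 L<Q_\tau(i)\le(1-2\eta)L+\Delta_\sigma+W,
\]
and hence $\Delta_\sigma\ge\eta L$. If instead $Q_\tau(i)<-L$, take the last $\sigma<\tau$ with $Q_\sigma(i)\ge-(1-2\eta)L$. Then $\delta_t\ge r_t+k$ at the intermediate updates of $i$, and again $\Delta_\sigma\ge\eta L$.

In both cases $\Delta_\sigma>w_\sigma$ and $\norm{Q_\sigma}\le L$. So \eqref{eq:jump} gives $\Delta_\sigma\le\alpha_\sigma U(CL)$, that is, $L\in J_\sigma$.
\end{proof}

\begin{lemma}\label{lm:conv}
If in addition Condition II holds and the run is $p$-admissible, then $Q_t\to Q^*$ almost surely on $\{\sup_t\norm{Q_t}<\infty\}$.
\end{lemma}

\begin{proof}
Let $X_i:=R+\gamma\max_aQ^*(S',a)-Q^*(i)$. Since $\rho_i(X_i)=0$, Proposition \ref{prop:sign} gives $\E_iu(X_i-\varepsilon)<0<\E_iu(X_i+\varepsilon)$ for $\varepsilon>0$. Discard a null set so that Lemma \ref{lm:walk}(c) holds for $u(X_i-\varepsilon)$ and $-u(X_i+\varepsilon)$, for all $i$ and all rational $\varepsilon>0$. Fix a sample path on which the iterates are bounded. On it $\Delta_t\to0$, by \eqref{eq:jump}.

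Put $e_t:=Q_t-Q^*$ and $D:=\limsup_t\norm{e_t}<\infty$, and suppose that $D>0$. Choose a rational $\varepsilon>0$ with $D':=\gamma D+2\varepsilon<D$, and $t_0$ such that $\gamma\norm{e_t}\le\gamma D+\varepsilon$ for $t\ge t_0$. Fix $i$. If $t\ge t_0$, $i_t=i$ and $e_t(i)>D'$, then
\[
 \delta_t\le X_i(r_t,s_t')+\gamma\norm{e_t}-e_t(i)\le X_i(r_t,s'_t)-\varepsilon .
\]
Let $h_t$ and $Z_m$ be the quantities of Lemma \ref{lm:walk} for $\xi=u(X_i-\varepsilon)$. We have shown that
\[
 e_{t+1}(i)\le e_t(i)+h_t\qquad\text{whenever }t\ge t_0\text{ and }e_t(i)>D'.
\]
Since $\sum_{t<m}h_t\to-\infty$, we have $e_t(i)\le D'$ infinitely often. So the last time $\sigma(m)\le m$ with this property exists for large $m$ and tends to infinity. For large $m$,
\[
 e_m(i)\le D'+\Delta_{\sigma(m)}+Z_m ,
\]
and the right side tends to $D'$. The same argument with $\xi=-u(X_i+\varepsilon)$ gives $\liminf_me_m(i)\ge-D'$. As $i$ was arbitrary, $D\le D'$, a contradiction.
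\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounded}]
The first claim is Lemma \ref{lm:conv}. If $b<\infty$, then $\Delta_t\le b$, so every $J_t$ lies in $[0,b/\eta]$. The iterates are then bounded by Lemma \ref{lm:cross}, and Lemma \ref{lm:conv} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, sufficiency]
Let $g(L):=L/U(CL)$. Condition III$_p$ says that $\int_{L_0}^\infty g(L)^p\,dL/L=\infty$ for every $L_0\ge1$. If $J_t$ is nonempty, then $\Delta_t>0$ and
\begin{equation}\label{eq:g}
 J_t\subset(0,\Delta_t/\eta],\qquad g(L)\le\alpha_tL/\Delta_t\quad\text{for }L\in J_t .
\end{equation}
Consequently
\[
 \int_{J_t}g(L)^p\,\frac{dL}L\le\frac{\alpha_t^p}{\Delta_t^p}\int_0^{\Delta_t/\eta}L^{p-1}\,dL=\frac{\alpha_t^p}{p\,\eta^p}.
\]
The right side is summable, so the intervals $J_t$ cannot cover $[L_0,\infty)$. By Lemma \ref{lm:cross} the iterates are almost surely bounded, and by Lemma \ref{lm:conv} they converge to $Q^*$. In particular, (i) implies (ii).
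\end{proof}

\subsection{Proofs of Necessity}\label{sec:nec}
We first show that a drift pointing the wrong way makes the outcome depend on the initial value.

\begin{lemma}\label{lm:barrier}
Let $u$ be continuous or nondecreasing, with $xu(x)>0$ for $x\ne0$. Let $(Y_n,\lambda_n)$, $n\ge1$, be independent copies of a pair $(Y,\lambda)$ with finitely many values in $\R\times(0,1]$, and let
\[
 q_{n+1}=q_n+\frac\varepsilon n\,u(Y_n-\lambda_nq_n),\qquad\varphi(q):=\E\,u(Y-\lambda q).
\]
Suppose that $q^-<q^+$, that $\varphi\le0$ near $q^-$, and that $\varphi\ge0$ near $q^+$. Let $M$ be an upper bound for $|q^\pm|$ and $|Y/\lambda|$. For all small $\varepsilon>0$, the sequences started at $q^-$ and at $q^+$ stay in $[-M-1,M+1]$ and do not converge almost surely to the same constant.
\end{lemma}

\begin{proof}
Choose $\zeta\in(0,1)$ with $6\zeta<q^+-q^-$, such that $\varphi\le0$ on $[q^-,q^-+3\zeta]$ and $\varphi\ge0$ on $[q^+-3\zeta,q^+]$. Let $\varepsilon U(2M+1)\le\zeta/2$. A step taken from $[-M-1,M+1]$ has length at most $\zeta/2$, and it points toward $0$ if $|q_n|>M$. So this interval is never left.

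The martingale with increments $(\varepsilon/n)\{u(Y_n-\lambda_nq_n)-\varphi(q_n)\}$ has variance at most $(\zeta^2/4)\sum_n n^{-2}\le\zeta^2/2$. By Doob's inequality it stays in $[-\zeta,\zeta]$ with probability at least $1/2$. On that event the sequence started at $q^-$ never exceeds $q^-+3\zeta$. Indeed, between the last visit to $(-\infty,q^-]$ and a first exceedance, the first step would contribute at most $\zeta/2$, the martingale at most $2\zeta$, and the drift at most $0$. Likewise, the sequence started at $q^+$ stays at or above $q^+-3\zeta$ with probability at least $1/2$. These bounds exclude a common constant limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, necessity]
Steps 1--3 derive Conditions I and II from (ii). Step 4 proves the last assertion of the theorem, and with it the necessity of III$_p$.

\emph{Step 1: the sign of $u$.} Take one state, one action, $R=0$, $\gamma=0$ and $\alpha_t=1/(t+1)$. Then $x_t:=-Q_t$ satisfies $x_{t+1}=x_t-\alpha_tu(x_t)$, and its limit is the same for all initial values. Zeros of $u$ are stationary, so there is at most one. Also, $u$ takes both signs, since otherwise the limit would lie below every initial value or above every initial value. If $u$ is nondecreasing, Condition I follows. If $u$ is continuous, it has exactly one zero $y_0$, which is the limit, and opposite signs on the two sides of $y_0$. It must be positive on $(y_0,\infty)$, or else a sequence started there would increase. In both cases we shift $u$ and the rewards so that $y_0=0$.

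\emph{Step 2: monotonicity.} Let $u$ be continuous, and suppose that $x_1<x_2$ and $u(x_1)>u(x_2)$. By Step 1, $x_1$ and $x_2$ are nonzero and have the same sign. Choose $w$ of the opposite sign, and $\pi\in(0,1)$ with
\[
 \pi\,\frac{u(x_1)+u(x_2)}2+(1-\pi)u(w)=0 .
\]
Put $\varphi(q):=\pi u(w-q)+(1-\pi)u(w-(1-\gamma)q)$, $q^-:=w-x_2$ and $q^+:=w-x_1$. For $\gamma$ close to $1$ we have $\varphi(q^-)<0<\varphi(q^+)$. So Lemma \ref{lm:barrier} applies with $Y=w$, and with $\lambda=1$ with probability $\pi$ and $\lambda=1-\gamma$ otherwise. Let $M$ be as in that lemma.

We realize this recursion in an online run. State 1 has one action, with reward $w$. It leads to state 2 with probability $\pi$ and otherwise back to state 1. State 2 has two actions: \emph{stay}, with reward $0$, and \emph{return} to state 1, with reward $-M-2$. On each arrival at state 2 the agent stays once and then returns. The $n$th update of each pair has rate $\varepsilon/n$, where $\varepsilon\le1$ is small and $\varepsilon U(2M+4)\le1$. The run is $p$-admissible. Start with value $q^-$ or $q^+$ at state 1, and with both values $0$ at state 2.

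The maximal value at state 2 remains $0$, by induction. While it is $0$, the value of state 1 follows the recursion of the lemma, and the value of \emph{stay} remains $0$ because $u(0)=0$. The value of \emph{return} moves by at most $1$ in the direction of a target in $[-2M-3,-1]$, so it remains in $[-2M-4,0]$. Lemma \ref{lm:barrier} now contradicts (ii). Hence Condition I holds.

\emph{Step 3: strictness.} If Condition II fails, then $u$ is constant near some $x_+>0$ and near some $x_-<0$. Take one state, one action, and a reward with values $x_\pm$ and $\E\,u(R)=0$. Then $\E\,u(R-(1-\gamma)q)$ vanishes for all $q$ near $0$. Lemma \ref{lm:barrier} again contradicts (ii).

\emph{Step 4: growth.} Let Condition I hold with $y_0=0$, let III$_p$ fail, and fix $\gamma\in(0,1)$. Put $\Lambda:=2/\gamma$ and $\zeta:=\min(\gamma/2,1-\gamma)$. Let the two states lead to each other, with rewards $-L_1$ and $\gamma L_1$, where $L_1>0$ is chosen below. Consider the vector $Q_t+(L_1,0)$, which starts at $(L_1,0)$. If its two coordinates are $x$ and $y$, in either order, then updating $y$ with rate $\alpha$ replaces it by
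\[
 y+\alpha u(\gamma x-y).
\]
Any order of updates can be realized online by inserting steps of rate $0$.

We proceed in rounds $n=1,2,\dots$. At the start of round $n$ one coordinate $x$, the \emph{leader}, has modulus $L_n$, and the other satisfies $|y|\le L_n/\Lambda$. This is true for $n=1$. Let $\sigma$ be the sign of $x$, and set
\[
 \theta_n:=\max\Big\{\frac1n,\ \frac{(\Lambda+1)L_n}{U(\zeta L_n)}\Big\}.
\]
By monotonicity, $U(\zeta L_n)$ equals $|u(\sigma\zeta L_n)|$ or $|u(-\sigma\zeta L_n)|$.

\emph{Case A: $U(\zeta L_n)=|u(\sigma\zeta L_n)|$.} The TD error $\gamma x-y$ has sign $\sigma$ and modulus at least $\gamma L_n/2\ge\zeta L_n$. Update $y$ with rate $\theta_n$. It moves by at least $(\Lambda+1)L_n$ and becomes the leader.

\emph{Case B: otherwise.} Choose an integer $m$ with $U(2L_n)/m\le(1-\gamma)L_n$ and $m^{1-p}\le2^{-n}$. First update $y$ a total of $m$ times with rate $1/m$. Each step has length at most $(1-\gamma)L_n$, and it either points toward $\gamma x$ or starts at $\gamma x$. Hence $|y|\le L_n$ throughout. The TD error $\gamma y-x$ then has sign $-\sigma$ and modulus at least $(1-\gamma)L_n\ge\zeta L_n$. Now update $x$ with rate $\theta_n$. It moves by at least $(\Lambda+1)L_n$ and remains the leader.

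In both cases the leader ends with modulus $L_{n+1}\ge\Lambda L_n$, and the other coordinate has modulus at most $L_n\le L_{n+1}/\Lambda$. So the construction continues. During round $n$ the vector has norm at least $L_n$, and therefore $\norm{Q_t}\to\infty$.

It remains to check the rates. In round $n$ the non-leader receives total rate at least $1/n$. The leader either receives at least $1/n$ or is the non-leader in round $n+1$. So each coordinate receives at least $1/(n+1)$ over rounds $n$ and $n+1$, and its rates have infinite sum. Next, since $U$ is nondecreasing,
\[
 \frac{1-2^{-p}}p\Big(\frac{\zeta L_n}{U(\zeta L_n)}\Big)^p\le\int_{\zeta L_n/2}^{\zeta L_n}\frac{v^{p-1}}{U(v)^p}\,dv .
\]
These intervals are disjoint because $\Lambda>2$, and they lie in $[\zeta L_1/2,\infty)$. As III$_p$ fails, a large $L_1$ ensures
\[
 \sum_n\Big(\frac{(\Lambda+1)L_n}{U(\zeta L_n)}\Big)^p\le1 .
\]
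Hence $\theta_n\le1$ and $\sum_n\theta_n^p<\infty$. The small steps of Case B add at most $\sum_n2^{-n}$ to $\sum_t\alpha_t^p$. The run is therefore $p$-admissible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
For $k\ge1$ choose $y_k$ such that $\pi_k:=\PP(|u(cR)|>y_k)\ge2^ky_k^{-p}$. Concatenate blocks of $\lceil1/\pi_k\rceil$ terms equal to $1/y_k$. The $p$th powers of these terms sum to at most $\sum_k2^{1-k}$. Adding $1/(t+1)$ to the $t$th term gives $p$-admissible rates $\alpha_t$.

The events $\{\alpha_t|u(cr_t)|>1\}$ are independent, and their probabilities sum to at least $1$ over each block. So almost surely infinitely many occur. Along them $|r_t|\to\infty$, because $\alpha_t\to0$. If $Q_t$ had a finite limit, then $\delta_t-r_t$ would be bounded. Since $c<1$, we would have $|u(\delta_t)|\ge|u(cr_t)|$ at all but finitely many of these times. This gives $|Q_{t+1}-Q_t|>1$ infinitely often, a contradiction.
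\end{proof}

\subsection{Visit Counts and the Softmax Policy}\label{sec:count}
\begin{proof}[Proof of Theorem \ref{th:count}(i)]
We have $\sum_t\alpha_t^p\le|\mathbf K|\sum_nn^{-\omega p}<\infty$, so Lemma \ref{lm:cross} applies however often the pairs are visited. Suppose that the iterates are unbounded, so that the $J_t$ cover $[L_0,\infty)$. Let $g(L):=L/U(CL)$, fix $\lambda>0$, and put $m:=(\eta\lambda)^{-1/\omega}$. By \eqref{eq:g}, the part of a nonempty $J_t$ on which $g>\lambda$ lies in $(\lambda\Delta_t/\alpha_t,\Delta_t/\eta]$. Therefore
\[
 \int_{L_0}^\infty\mathbf 1\{g(L)>\lambda\}\frac{dL}L
 \le\sum_t\log^+\frac{\alpha_t}{\eta\lambda}
 \le|\mathbf K|\,\omega\sum_{n\ge1}\log^+\frac mn\le|\mathbf K|\,\omega m ,
\]
where the last step uses $\int_0^m\log(m/x)\,dx=m$.

For any $A>0$, the growth assumption gives an $L_A>L_0$ with $g(L)>A(\log L)^{-\omega}$ for $L\ge L_A$. Taking $\lambda=AT^{-\omega}$, we have $g>\lambda$ on $[L_A,e^T]$, and so
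\[
 T-\log L_A\le|\mathbf K|\,\omega\,(\eta A)^{-1/\omega}\,T .
\]
This is false if first $A$ and then $T$ are taken large. Hence the iterates are almost surely bounded. If every pair is visited infinitely often, the run is $p$-admissible and Lemma \ref{lm:conv} gives convergence.

Under the softmax policy, boundedness implies that all action probabilities stay above a positive random constant. By L\'evy's lemma, every action is taken infinitely often at each state that is visited infinitely often. By the same lemma, every possible successor of such a pair is visited infinitely often. The set of states visited infinitely often is thus nonempty and closed under all possible transitions. In a communicating MDP it equals $\mathbf S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:count}(ii)]
Take $y_0=0$ and put $\Lambda:=2/\gamma$. If the lower limit is positive, there are an integer $d\ge2$ and a number $X\ge2$ such that
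\begin{equation}\label{eq:lower}
 u(x)\ge\Lambda^2x\Big(1+\frac{\log_2x}d\Big)^\omega\qquad\text{for }x\ge X .
\end{equation}
If the ratio tends to infinity as $x\to+\infty$, we can take $d=2$. Let all rewards equal a number $r>0$ with $u(r)\ge\Lambda X$. Consider any sequence with $z_n=0$ for $n<0$, $z_0=u(r)$ and
\begin{equation}\label{eq:z}
 z_n\ge z_{n-d}+(1+\lfloor n/d\rfloor)^{-\omega}\,u(r+\gamma z_{n-1}-z_{n-d}),\qquad n\ge1 .
\end{equation}
We claim that $z_n\ge\Lambda z_{n-1}$ for all $n\ge0$. This is clear for $n=0$. If it holds for all indices below $n$, then $0\le z_{n-d}\le z_{n-1}/\Lambda$. The argument of $u$ in \eqref{eq:z} is then at least $z_{n-1}/\Lambda\ge\Lambda^{n-1}X\ge2^n$, and \eqref{eq:lower} gives $z_n\ge\Lambda z_{n-1}$. Hence $z_n\to\infty$.

For $d=2$, take two states that lead to each other. The value $z_n$ written at time $n$ satisfies \eqref{eq:z} with equality.

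For general $d$, take the states $\mathbb Z/d\mathbb Z$ with two actions, \emph{back} ($s\mapsto s-1$) and \emph{forward} ($s\mapsto s+2$). Start at $0$ and alternate the actions, beginning with \emph{back}. Every pair is visited infinitely often. The $n$th backward move, counted from $n=0$, is made at state $n\bmod d$. Let $z_n$ be the value it writes. It overwrites $z_{n-d}$, and the maximal value at its successor is at least $z_{n-1}$. So \eqref{eq:z} holds.

Finally, with a single action, replacing $u(x)$ by $-u(-x)$ and negating the rewards negates the iterates. This gives the statement for $x\to-\infty$.
\end{proof}

\end{document}
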